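\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hp}{\hat{p}}
\newcommand{\Rf}{R^{\mathrm{fair}}}
\newcommand{\dxi}{\,\bar{d}\xi}

\title{Optimal Sequence-Fair Policies for the Selective Labels Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under selective labels, outcomes are seen only for accepted individuals, and the policy that maximizes discounted reward holds early arrivals to a lower standard than later ones. This paper determines the cost of removing this sequence unfairness. A policy is called sequence-fair if it applies one non-decreasing map from score (posterior success probability) to acceptance probability to everyone. For effective horizon $T$ and a broad class of priors, such policies incur regret $\Omega(\sqrt T)$, and $\Omega(T)$ if deterministic. For finite feature domains, the exact constant in front of $\sqrt T$ is found, together with a policy attaining it. For $d$ continuous features and a Mat\'ern prior of smoothness $\nu>1$, there is a phase transition: a sequence-fair policy can match the Bayes-optimal regret, leading constant included, if and only if $d>2\nu$. In that regime, a policy needs no measure of confidence in its scores to be asymptotically optimal.
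\end{abstract}

\section{Introduction}

A lender learns whether a loan is repaid only by granting it, and an employer learns how a candidate performs only by hiring them. With such \emph{selective labels} \cite{lakkaraju}, a decision-maker who never accepts unpromising individuals may never discover that they were misjudged. Kilbertus et al.~\cite{kilbertus} respond by randomizing decisions. Wei \cite{wei20} instead maximized discounted reward for a homogeneous population and obtained a deterministic policy. It accepts when the estimated success probability $\hp$ exceeds a threshold $c_n$, which rises with the number $n$ of observations.

The discussion in \cite{wei20} raises two issues with this policy. The first is named there \emph{sequence unfairness}: of two individuals with the same $\hp$, the earlier may be accepted and the later rejected. The second is that for continuous features, a classifier supplies $\hp$ but nothing obvious supplies $n$. A follow-up paper \cite{wei21} solves the finite-domain case and uses bootstrapping for infinite domains, where its support is experimental. Both issues come from the dependence on $n$. They lead to the same question: how well can a policy do if it applies a single standard to $\hp$ and uses nothing else?

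This paper gives three answers, in terms of the effective horizon $T=1/(1-\gamma)$ for discount factor $\gamma$. Section~\ref{sec:lower} shows that even a weak form of sequence fairness forces regret $\Omega(\sqrt T)$, and $\Omega(T)$ without randomization. One must therefore give up determinism, sequence fairness, or learning. Section~\ref{sec:finite} finds an asymptotically optimal sequence-fair policy for finite domains, including the homogeneous case, and its exact leading regret. Here fairness raises regret from polylogarithmic to order $\sqrt T$.

Section~\ref{sec:cont} contains the main result, for binary outcomes, $d$ continuous features, and a nonparametric prior of smoothness $\nu>1$. The ratio of the best sequence-fair regret to the best unconstrained regret tends to $1$ exactly when $d>2\nu$. Thus $n$ can be discarded when features are rich enough, and cannot be discarded otherwise.

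\paragraph{Other related work}
The closest fairness notions are those of Gupta and Kamble \cite{gupta}. They show that treating similar individuals similarly across time can prevent learning, whereas a version protecting only later arrivals permits it. Their similarity is fixed in advance, while here individuals are compared through learned scores, in the spirit of the single thresholds of \cite{corbett}. Meritocratic fairness \cite{joseph} compares true qualities within a round.

Inverse-gap weighting \cite{abe,foster} is a known way to explore using point predictions alone, analyzed through worst-case bounds. Unconstrained Bayes regret without features is of order $\log^2T$ \cite{lai,atsidakou}. Greedy policies are asymptotically optimal in the covariate models of \cite{woodroofe,sarkar}. As explained in \cite{gz}, those models guarantee in advance that some individuals deserve acceptance, which is not assumed here. For nonparametric contextual bandits, minimax rates are known up to constant or logarithmic factors \cite{rigollet,perchet,hu}, using confidence bounds or elimination. The idea of extrapolating from the side of the decision boundary where labels are free appears in \cite{hu}. None of these works determines the optimal regret under a single standard.

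\section{General problem formulation}

Individuals $i=0,1,\dots$ have i.i.d.\ features $x_i\in\cX$ with known distribution $q$. A success probability function $p:\cX\to(0,1)$ is drawn once from a known prior, independently of the features. Given $p$ and the features, the outcomes $y_i$ are independent Bernoulli$(p(x_i))$. The decision is $t_i\in\{0,1\}$, and $y_i$ is observed only if $t_i=1$. Let $\cF_i$ be the observed history before individual $i$. A policy specifies $\cF_i$-measurable functions $\pi_i(\cdot)$ and accepts with probability $\pi_i=\pi_i(x_i)$.

The reward is $t_i(y_i-c)$ with $c\in(0,1)$, as in \cite{kilbertus,wei20}. Call a decision an \emph{error} if $t_i\ne\ones(p(x_i)>c)$. Maximizing discounted reward is equivalent to minimizing the regret
\begin{equation}
R=\E\left[\sum_{i=0}^\infty\gamma^i\,|p(x_i)-c|\,\ones(\text{decision $i$ is an error})\right].
\end{equation}
Let $R^*$ be its infimum over all policies. Asymptotic statements refer to $T=1/(1-\gamma)\to\infty$ with the model fixed. Policies may depend on $T$. We write $v=c(1-c)$, and $C$ denotes a constant that may change between uses.

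The \emph{score function} is $\hp_i(x)=\E[p(x)\mid\cF_i]$, and the score of individual $i$ is $\hp_i=\hp_i(x_i)$. A policy is \emph{sequence-fair} if
\begin{equation}
\pi_i(x)=\Pi(\hp_i(x))\quad\text{for all $i$ and $x$}
\end{equation}
for one non-decreasing function $\Pi$, called its \emph{standard}. Thus a score that is at least as high never receives a lower chance, whenever it occurs. Let $\Rf$ be the infimum of regret over standards.

For the lower bound, much less is needed. A policy is \emph{weakly sequence-fair}, with fixed tolerances $\delta_0\in[0,c)$ and $\kappa\in(0,1]$, if almost surely
\begin{equation}\label{eq:weak}
j>i\ \text{ and }\ \hp_j\ge\hp_i+\delta_0\quad\Longrightarrow\quad\pi_j\ge\kappa\pi_i .
\end{equation}
This protects only later arrivals, only along the realized history, and only approximately.

\section{The sequence-fair problem}

\subsection{A general lower bound}\label{sec:lower}

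A policy that learns must sometimes continue after a run of failures. In doing so it accepts someone with a low score, and \eqref{eq:weak} turns that decision into a precedent. If the acceptance probability was about $1/m$, then waiting for the label costs about $m$ and honoring the precedent costs about $T/m$. Appendix~\ref{app:lower} makes this precise.

\begin{theorem}\label{thm:lower}
Let $\cX$ be a compact metric space on which $q$ has full support. Suppose that the Lipschitz constant of $p$ is integrable, and that every constant function with value in $(0,1)$ is in the sup-norm support of the prior. There are $c_0,c_1>0$ such that for large $T$, every weakly sequence-fair policy has regret at least $c_1\sqrt T$, and at least $c_1T$ if it is deterministic. Both bounds hold counting only individuals with $|p(x_i)-c|\ge c_0$.
\end{theorem}

The models in the next two subsections satisfy these hypotheses.

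\subsection{Finite domains}\label{sec:finite}

Let $\cX$ consist of finitely many groups $k$, with probabilities $q_k>0$ and independent success probabilities $p_k$ having beta densities $\rho_k$. One group gives the setting of \cite{wei20}. Let $\hp_{k,n}$ be the posterior mean of $p_k$ after $n$ labels from group $k$. Define two measures on $[0,c)$:
\[
\mu_A(B)=\sum_kq_k\,\E\big[(c-p_k)\ones(p_k\in B)\big],\qquad
\mu_R(B)=\sum_k\sum_{n\ge0}\E\big[(p_k-c)_+\ones(\hp_{k,n}\in B)\big].
\]
The first records where the scores of unqualified groups settle. The second records the low scores that qualified groups pass through.

Consider a standard equal to $\alpha(s)/\sqrt T$ for scores $s<c$. It accepts unqualified groups at that rate forever, and it rejects about $\sqrt T/\alpha(s)$ members of a qualified group on each visit to $s$. This suggests minimizing
\begin{equation}\label{eq:I}
I(\alpha)=\int\alpha\,d\mu_A+\int\alpha^{-1}\,d\mu_R
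\end{equation}
over non-decreasing $\alpha$. This is a problem of isotonic type \cite{barlow}, which can be solved one level set at a time. For $\lambda>0$, let $s_\lambda$ be the largest minimizer over $[0,c]$ of
\[
F_\lambda(s)=\mu_R[0,s)+\lambda^2\mu_A[s,c),
\]
and put $\alpha^*(s)=\sup\{\lambda:s_\lambda\le s\}$, with $\sup\emptyset=0$. In particular $\alpha^*=\infty$ on $[c,1]$.

\begin{theorem}\label{thm:finite}
For finite domains,
\[
\lim_{T\to\infty}\frac{\Rf}{\sqrt T}=I(\alpha^*)=\int_0^\infty\frac{F_\lambda(s_\lambda)}{\lambda^2}\,d\lambda\in(0,\infty).
\]
The standard $\Pi=\min\{1,\alpha^*/\sqrt T\}$ attains the limit. Moreover,
\begin{equation}\label{eq:igw}
\lim_{s\uparrow c}\,(c-s)\,\alpha^*(s)=\sqrt{\frac{c(1-c)\sum_k\rho_k(c)}{2\sum_kq_k\rho_k(c)}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. By \eqref{eq:igw}, inverse-gap weighting arises as the optimal shape near the threshold. For one group, its coefficient $\sqrt{c(1-c)(1-\gamma)/2}$ does not depend on the prior.

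\subsection{Continuous domains}\label{sec:cont}

Let $\cX=(\R/\mathbb Z)^d$, which avoids edge effects, and let $q$ be a continuous positive density. Let $p=\sigma(f)$, where $\sigma$ is the logistic function and $f$ is a Gaussian field with constant mean and periodic Mat\'ern covariance
\[
\sum_{\xi\in2\pi\mathbb Z^d}S(\xi)\cos\big(\xi\cdot(x-x')\big),\qquad S(\xi)=\lambda_1(\lambda_2+|\xi|^2)^{-\nu-d/2}.
\]
Here $\lambda_1,\lambda_2>0$ and $\nu>1$. Put $a=d/(2\nu+d)$.

\begin{theorem}\label{thm:main}
$\Rf/R^*\to1$ if and only if $d>2\nu$. More precisely:
\begin{enumerate}
\item[(a)] If $d>2\nu$, then $\Rf\sim R^*\asymp T^a$.
\item[(b)] If $d=2\nu$, then $R^*\asymp\sqrt T$ and $\Rf-R^*\asymp\sqrt T$.
\item[(c)] If $d<2\nu$, then $R^*=o(\sqrt T)$ and $\Rf\asymp\sqrt T$.
\end{enumerate}
\end{theorem}

The proof separates borderline individuals from the rest. Near a borderline individual, any good policy collects labels essentially on one side of the decision boundary, so it faces a filtering problem on a half-space (see \cite{mayer} for such problems).

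Let $H=\{z\in\R^d:z_1>0\}$ and $S_0(\xi)=\lambda_1|\xi|^{-2\nu-d}$. Write $\widehat K$ for the Fourier transform of $K$ and $\bar d\xi=d\xi/(2\pi)^d$. Call a real $K\in C_c^\infty(H)$ \emph{admissible} if $\widehat K(\xi)=1+O(|\xi|^{\lceil\nu\rceil+d})$ at the origin. These are finitely many independent moment conditions, so admissible kernels exist. Define
\[
\cE(K)=\int K^2+\int|\widehat K-1|^2S_0\dxi,\qquad
\Lambda(\varphi)=\int_H\varphi^2+\int\frac{|\widehat\varphi|^2}{S_0}\dxi,
\]
and let $J$ be the infimum of $\cE$ over admissible kernels. The next lemma is a form of the duality between linear estimators and hardest one-dimensional subproblems \cite{donoho}.

\begin{lemma}\label{lem:dual}
We have $0<J<\infty$. For every $J'\in(0,J)$ there is a real $\varphi\in C_c^\infty(\R^d)$ with $\varphi(0)=1$ and $\Lambda(\varphi)<1/J'$.
\end{lemma}

Let $\theta=\sigma^{-1}(c)$, let $\phi_0$ be the density of $f(x)$ at $\theta$, and set
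\[
C_*=\tfrac12\,J\,\Gamma(a)\,\phi_0\int_\cX(vq(x))^a\,dx .
\]

\begin{prop}\label{prop:lb}
For any policies with regret $O(T^a)$ and any fixed $c_0>0$, the regret on individuals with $|p(x_i)-c|<c_0$ is at least $(C_*-o(1))T^a$.
\end{prop}

For the upper bounds, let $\zeta=\frac14\min\{1/\nu,1-1/\nu\}$ and $\epsilon=T^{-\nu/(2\nu+d)}$. Consider the standards
\begin{equation}\label{eq:std}
\Pi_\omega(s)=\min\{1,\ \omega\,(c-s)^{-(2-\zeta)}\}\quad\text{for }s<c,\qquad\Pi_\omega(s)=1\quad\text{for }s\ge c .
\end{equation}

\begin{prop}\label{prop:ub}
For every sufficiently small $\delta>0$:
\begin{enumerate}
\item[(i)] If $d>2\nu$ and $\omega=\epsilon^{2+\delta}$, then $\Pi_\omega$ has regret at most $(C_*+o(1))T^a$.
\item[(ii)] If $d\le2\nu$ and $\omega=T^{-1/2}$, then $\Pi_\omega$ has regret $O(\sqrt T)$.
\item[(iii)] If $d\le2\nu$ and $\omega=T^{-1/2}\epsilon^\delta$, then accepting the first $\lceil T^{1/4}\rceil$ individuals and using $\Pi_\omega$ afterward gives regret at most $C_*T^a+o(\sqrt T)$.
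\end{enumerate}
\end{prop}

The difficulty is feedback. A score that is wrongly low suppresses the labels needed to correct it, and a standard cannot distinguish it from a score that is rightly low. This is handled by an induction over scales, in which accuracy $\Delta/2$ secures enough labels to reach accuracy $\Delta/4$. The proofs are in Appendices~\ref{app:dual}--\ref{app:end}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from $R^*\le\Rf$ and Propositions~\ref{prop:lb} and~\ref{prop:ub}(i). For (c), we have $a<1/2$, so Theorem~\ref{thm:lower} and Proposition~\ref{prop:ub}(ii),(iii) suffice. For (b), the propositions give $R^*\sim C_*\sqrt T$ and $\Rf=O(\sqrt T)$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:lb} count disjoint sets of individuals, so $\Rf\ge(C_*+c_1-o(1))\sqrt T$.
\end{proof}

\section{Discussion}

The sequence unfairness noticed in \cite{wei20} is not peculiar to the optimal policy. Under the hypotheses of Theorem~\ref{thm:lower}, every deterministic policy with sublinear regret exhibits it. Randomization removes it at a price of order $\sqrt T$, which pays for recovering from misleading early outcomes. That price dominates when there is little to learn. When $d>2\nu$, it is negligible beside the cost of locating the decision boundary. The explicit standard \eqref{eq:std}, which can be announced before the first decision, is then as good to leading order as the full dynamic program over posteriors.

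The results have limits. Scores are exact posterior means, and their computation for continuous domains is not addressed. Theorem~\ref{thm:main} does not cover $\nu\le1$ or domains with edges, and it does not identify the constant in $\Rf$ when $d\le2\nu$. The constant in Theorem~\ref{thm:finite} is for a fixed standard and may be smaller under \eqref{eq:weak}.

\begin{thebibliography}{99}\small
\bibitem{abe} N.~Abe and P.~Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem{atsidakou} A.~Atsidakou, B.~Kveton, S.~Katariya, C.~Caramanis, and S.~Sanghavi. Finite-time logarithmic Bayes regret upper bounds. \emph{NeurIPS}, 2023.
\bibitem{barlow} R.~Barlow and H.~Brunk. The isotonic regression problem and its dual. \emph{JASA}, 1972.
\bibitem{corbett} S.~Corbett-Davies, E.~Pierson, A.~Feller, S.~Goel, and A.~Huq. Algorithmic decision making and the cost of fairness. \emph{KDD}, 2017.
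\bibitem{donoho} D.~Donoho. Statistical estimation and optimal recovery. \emph{Ann.\ Statist.}, 1994.
\bibitem{foster} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem{freedman} D.~Freedman. On tail probabilities for martingales. \emph{Ann.\ Probab.}, 1975.
\bibitem{gz} A.~Goldenshluger and A.~Zeevi. Woodroofe's one-armed bandit problem revisited. \emph{Ann.\ Appl.\ Probab.}, 2009.
\bibitem{gupta} S.~Gupta and V.~Kamble. Individual fairness in hindsight. \emph{JMLR}, 2021.
\bibitem{hu} Y.~Hu, N.~Kallus, and X.~Mao. Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes. arXiv:1909.02553.
\bibitem{joseph} M.~Joseph, M.~Kearns, J.~Morgenstern, and A.~Roth. Fairness in learning: Classic and contextual bandits. \emph{NeurIPS}, 2016.
\bibitem{kilbertus} N.~Kilbertus, M.~Gomez-Rodriguez, B.~Sch\"olkopf, K.~Muandet, and I.~Valera. Fair decisions despite imperfect predictions. \emph{AISTATS}, 2020.
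\bibitem{lai} T.~L.~Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann.\ Statist.}, 1987.
\bibitem{lakkaraju} H.~Lakkaraju, J.~Kleinberg, J.~Leskovec, J.~Ludwig, and S.~Mullainathan. The selective labels problem. \emph{KDD}, 2017.
\bibitem{mayer} E.~Mayer-Wolf and M.~Zakai. Some relations between mutual information and estimation error in Wiener space. \emph{Ann.\ Appl.\ Probab.}, 2007.
\bibitem{perchet} V.~Perchet and P.~Rigollet. The multi-armed bandit problem with covariates. \emph{Ann.\ Statist.}, 2013.
\bibitem{rigollet} P.~Rigollet and A.~Zeevi. Nonparametric bandits with covariates. \emph{COLT}, 2010.
\bibitem{sarkar} J.~Sarkar. One-armed bandit problems with covariates. \emph{Ann.\ Statist.}, 1991.
\bibitem{wei20} D.~Wei. Optimal policies for the homogeneous selective labels problem. arXiv:2011.01381, 2020.
\bibitem{wei21} D.~Wei. Decision-making under selective labels: Optimal finite-domain policies and beyond. \emph{ICML}, 2021.
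\bibitem{woodroofe} M.~Woodroofe. A one-armed bandit problem with a concomitant variable. \emph{JASA}, 1979.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose $s_0,\eta>0$ and $s_1,\dots,s_4$ with $s_0+\delta_0+2\eta\le s_1<s_2<c<s_3<s_4<1$. The events
\[
E_0=\{p\le s_0/2\},\qquad E_1=\{s_1\le p\le s_2\},\qquad E_2=\{s_3\le p\le s_4\},
\]
with inequalities holding on all of $\cX$, have positive probability. Let $\bar R$ be the expected undiscounted regret of the first $2\lceil T\rceil$ individuals on $E_1\cup E_2$. Their discount factors are bounded below, so it suffices to bound $\bar R$ from below.

\emph{A run of failures sets a precedent.} Fix $n_0$ with $\Pr(E_0)(1-s_0/2)^{n_0}>(1-s_0)^{n_0}$. Suppose that the first $n_0$ labels, from individuals $i_1,\dots,i_{n_0}$, are failures. By Bayes' rule, $\prod_l(1-\hp_{i_l})$ is the prior mean of $\prod_l(1-p(x_{i_l}))$ with the features held fixed. This exceeds $(1-s_0)^{n_0}$, so some accepted individual had score at most $s_0$. Given $E_1$, the probability that none of the first $n_0$ labels is a success is at least $w=(1-s_2)^{n_0}$.

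\emph{Scores recover.} Let $N_i=\sum_{j<i}t_j$ and
\[
\Xi=\mathrm{Lip}(p)+\sup_{i:N_i\ge1}N_i^{-2/3}\Big|\sum_{j<i}t_j(y_j-p(x_j))\Big|,\qquad\Xi^*=\Xi+\sup_i\E[\Xi\mid\cF_i].
\]
Azuma's inequality and a union bound over the number of labels give $\E\Xi\le C$ for all policies. By Doob's inequality there is a constant $M$ with $\Pr(\Xi^*>M\mid E_1)\le w/4$. Taking conditional expectations given $\cF_i$ yields
\[
\mathrm{Lip}(\hp_i)\le\Xi^*,\qquad\Big|\sum_{j<i}t_j(\hp_i(x_j)-p(x_j))\Big|\le\Xi^*N_i^{2/3}.
\]
Fix $n\ge n_0$ with $Mn^{-1/3}\le\eta$. On $E_1\cap\{\Xi^*\le M,\ N_i\ge n\}$, we have $\hp_i(x)\ge s_1-\eta$ at some point. Hence $\hp_i(\cdot)\ge s_0+\delta_0$ on a ball of radius $\eta/M$. By compactness, all such balls have mass at least some $q_0>0$.

\emph{Labels must come quickly.} Put $m=n+1+\lceil A\bar R\rceil$ for a large constant $A$. If $m>T$, then $\bar R\ge T/C$ and we are done. Otherwise, each rejection on $E_2$ costs at least $s_3-c$, so $\Pr(N_m<n\mid E_2)\le C/A$. Fewer than $n$ labels have likelihood at most $1$ under any $p$, and at least $\min\{s_3,1-s_4\}^n$ on $E_2$. Thus $\Pr(N_m<n\mid E_1)\le w/4$ if $A$ is large enough.

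Finally, given $E_1$, the probability that some $i<m$ is accepted with $\pi_i<w/(4m)$ is at most $w/4$. So for each $j\ge m$, with probability at least $\Pr(E_1)w/4$, the following all hold: $E_1$ occurs; some accepted $i<m$ had $\hp_i\le s_0$ and $\pi_i\ge w/(4m)$; and $\hp_j(\cdot)\ge s_0+\delta_0$ on a set of mass at least $q_0$. This event is independent of $x_j$. By \eqref{eq:weak}, individual $j$ contributes regret at least $1/(Cm)$. Summing gives $\bar R\ge T/(Cm)$, and $m\le C(1+\bar R)$ then gives $\bar R\ge\sqrt T/C$. For a deterministic policy $\pi_i=1$, and the same sum gives $\bar R\ge T/C$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Draw each group's sequence of labels in advance. Since $\hp_{k,n}$ is within $C/n$ of the sample mean, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr(|\hp_{k,n}-p_k|\ge\Delta\mid p_k)\le Ce^{-n\Delta^2/2}.
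\end{equation}
Summing over $n$ and integrating over $p_k$ shows that $\mu_R[0,c-\Delta]\le C\log(2/\Delta)$. Hence $I(\alpha)<\infty$ for $\alpha(s)=1/(c-s)$. Runs of failures show that $\mu_R[0,s)>0$ for all $s>0$. Therefore any non-decreasing $\alpha$ with $I(\alpha)<\infty$ is positive and finite on $(0,c)$.

\emph{Minimizing $I$.} We have
\[
I(\alpha)=\int_0^\infty\big[\mu_A(\alpha>\lambda)+\lambda^{-2}\mu_R(\alpha\le\lambda)\big]\,d\lambda .
\]
The set $\{\alpha>\lambda\}$ has the form $[s,c)$ or $(s,c)$, and $\mu_A$ has no atoms. So the integrand is at least $\lambda^{-2}\min F_\lambda$. The function $F_\lambda$ is lower semicontinuous, so $s_\lambda$ exists. It is non-decreasing in $\lambda$, because $F_{\lambda'}-F_\lambda$ is decreasing when $\lambda'>\lambda$. Within $[0,c)$ it follows that
\[
\{\alpha^*>\lambda\}\subset[s_\lambda,c)\subset\{\alpha^*\ge\lambda\}.
\]
These sets agree up to $(\mu_A+\mu_R)$-null sets for all but countably many $\lambda$. Thus $\alpha^*$ minimizes $I$, with the stated value.

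\emph{Lower bound.} Take any sequence of standards $\Pi_T$. By Helly's theorem we may assume that $\sqrt T\,\Pi_T\to\alpha$ pointwise, with values in $[0,\infty]$. Fix a group $k$ and an integer $N$, and condition on $p_k$ and its labels. The number $W_n$ of rejections at the state with $n$ labels can be drawn in advance as a geometric variable, with
\[
\Pr(W_n\ge l)=(1-\Pi_T(\hp_{k,n}))^l .
\]
Among the group's first $\lceil T^{3/4}\rceil+N$ members, at least $\sum_{n<N}\min\{W_n,T^{3/4}/N\}$ are rejected. Their discount factors are independent of these variables and tend to $1$ uniformly in probability. Also
\[
T^{-1/2}\,\E\min\{W_n,T^{3/4}/N\}\to1/\alpha(\hp_{k,n}).
\]
By Fatou's lemma and $N\to\infty$, the regret from rejections, divided by $\sqrt T$, has lower limit at least $\int\alpha^{-1}d\mu_R$.

We may therefore assume $\alpha>0$ on $(0,1)$. Since $\inf_n\hp_{k,n}>0$ almost surely, the number of labels from group $k$ by time $\lfloor uT\rfloor$ tends to infinity in probability for each $u>0$. Its score at that time thus tends to $p_k$. The regret from acceptances, divided by $\sqrt T$, equals
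\begin{equation}\label{eq:acc}
\frac1T\sum_i\gamma^i\sum_kq_k\,\E\big[(c-p_k)_+\sqrt T\,\Pi_T(\hp_i(k))\big].
\end{equation}
By monotonicity and Fatou's lemma, its lower limit is at least $\int\alpha(s-)\,d\mu_A=\int\alpha\,d\mu_A$. The total is at least $I(\alpha)\ge I(\alpha^*)$.

\emph{Upper bound.} Take $\Pi_T=\min\{1,\alpha^*/\sqrt T\}$. Then $\E W_n\le\sqrt T/\alpha^*(\hp_{k,n})$, so rejections cost at most $\sqrt T\int d\mu_R/\alpha^*$. Suppose $\Delta=c-p_k>0$. By \eqref{eq:hoeff}, acceptances at scores above $c-\Delta/2$ cost at most $\min\{C/\Delta,T\Delta\}$, which has expectation $O(\log T)$.

For the other acceptances, the integrand in \eqref{eq:acc} is at most $\Delta\,\alpha^*(c-\Delta/2)$. This is integrable, because $\int\alpha^*d\mu_A<\infty$ and $\rho_k$ is bounded above and below near $c$. Scores converge as before, and $\alpha^*$ is continuous almost everywhere on $(0,c)$. Dominated convergence gives the limit $\int\alpha^*d\mu_A$.

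\emph{Behavior near $c$.} Put $A_0=\frac v2\sum_k\rho_k(c)$ and $B_0=\sum_kq_k\rho_k(c)$. Clearly $\mu_A[c-\Delta,c)\sim B_0\Delta^2/2$ as $\Delta\to0$. We claim that for each $r>1$,
\begin{equation}\label{eq:window}
\mu_R[c-r\Delta,c-\Delta)\to A_0\log r .
\end{equation}
Let $g_n$ be the term of this measure indexed by $k$ and $n$. For fixed $n$ it is eventually zero. The window contains at most $1+Cn\Delta$ possible values $s$ of $\hp_{k,n}$. By Stirling's formula and Pinsker's inequality, each has conditional probability at most $Cn^{-1/2}e^{-n(p_k-s)^2/C}$. Hence
\[
g_n\le C(n^{-3/2}+\Delta n^{-1/2})e^{-n\Delta^2/C}.
\]
So terms with $n\Delta^2\notin[1/M,M]$ contribute an amount whose upper limit vanishes as $M\to\infty$. If $n\Delta^2\to w\in(0,\infty)$, substitute $p_k=c+u\Delta$. The central limit theorem and \eqref{eq:hoeff} give
\[
\Delta^{-2}g_n\to\rho_k(c)\int_0^\infty\!\!\int_1^ru\sqrt{w/v}\;\phi\big((u+y)\sqrt{w/v}\big)\,dy\,du,
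\]
where $\phi$ is the standard normal density. Integrating over $w$ gives
\[
\rho_k(c)\int_1^r\!\!\int_0^\infty\frac{vu}{(u+y)^3}\,du\,dy=\frac v2\rho_k(c)\log r,
\]
which proves \eqref{eq:window}.

In particular $\mu_R[0,c)=\infty$, so $\Delta_\lambda=c-s_\lambda$ is positive. It tends to $0$ as $\lambda\to\infty$. For fixed $r>0$, $r\ne1$, the inequality $F_\lambda(c-r\Delta_\lambda)\ge F_\lambda(s_\lambda)$ reads
\[
\tfrac12(B_0+o(1))\,\lambda^2\Delta_\lambda^2\,(r^2-1)\ge A_0\log r+o(1).
\]
Letting $r\to1$ from each side gives $\lambda\Delta_\lambda\to\sqrt{A_0/B_0}$. Inverting gives \eqref{eq:igw}. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Admissible kernels have finite $\cE$. Minimizing pointwise over $\widehat K(\xi)$ gives $J\ge\int S_0/(1+S_0)\dxi>0$.

Define $\cE_n$ using $S_n=\min\{S_0,n\}$ in place of $S_0$. It has a minimizer $K_n$ over real $L^2(H)$, with value $J_n\in(0,J]$ non-decreasing in $n$. Let $\widehat\varphi_n=S_n(1-\widehat K_n)$. The first-order condition says that $\varphi_n=K_n$ on $H$. Therefore
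\[
\varphi_n(0)=\int\widehat\varphi_n\,\overline{(1-\widehat K_n)}\dxi+\int\varphi_nK_n=J_n,\qquad
\Lambda(\varphi_n)\le\int K_n^2+\int\frac{|\widehat\varphi_n|^2}{S_n}\dxi=J_n .
\]
So $\varphi_n/J_n$ equals $1$ at the origin and has $\Lambda\le1/J_n$. It belongs to the Sobolev space of order $\nu+d/2$. In that space $C_c^\infty$ is dense, and both $\Lambda$ and evaluation at $0$ are continuous. It remains to show $J_n\to J$.

A weak limit point $K_\infty$ of $(K_n)$ satisfies $\cE(K_\infty)\le\lim J_n$, by weak lower semicontinuity of each $\cE_n$ and monotone convergence. We approximate it by admissible kernels. Fix an admissible $\psi$, and let $F=K_\infty-\psi$ and $\psi_r(z)=r^{-d}\psi(z/r)$. The norm defined by $\|F\|_*^2=\int|\widehat F|^2(1+S_0)\dxi$ is finite. By dominated convergence, $F-F*\psi_r\to F$ in this norm as $r\to\infty$.

For fixed $r$, the function $|1-\widehat\psi(r\xi)|^2(1+S_0(\xi))$ is bounded. Thus $F\mapsto F-F*\psi_r$ is continuous from $L^2$ to $\|\cdot\|_*$. Take $F'\in C_c^\infty(H)$ close to $F$ in $L^2$. Since $H+H\subset H$, the kernel $\psi+F'-F'*\psi_r$ is admissible, and its value of $\cE$ can be made arbitrarily close to $\cE(K_\infty)$. Hence $J\le\lim J_n$. \qed

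\subsection{Proof of Proposition~\ref{prop:lb}}\label{app:lb}

We first collect notation used in the remaining proofs. For non-integer $\beta<\nu$, the H\"older norms $\|f\|_{C^\beta}$ and $\|p\|_{C^\beta}$ have all moments, by the Kolmogorov and Fernique theorems. The gradient $G=\nabla f(x)$ is a nondegenerate Gaussian vector, independent of $f(x)$. Let $k_x(\cdot)=\mathrm{Cov}(f(\cdot),f(x))/\mathrm{Var}f(x)$. Then $f-f(x)k_x$ is independent of $f(x)$, so the moment bounds also hold conditionally, uniformly over bounded values of $f(x)$.

For individual $i$ at $x$, define the bandwidth
\[
b=(ivq(x))^{-1/(2\nu+d)},\qquad\text{so that}\quad ivq(x)\,b^{d+2\nu}=1 .
\]
Let $P_{x,u}$ be the law given $x_i=x$ and $f(x)=\theta+ub^\nu$. For any decision rule, the undiscounted regret at $i$ coming from $|u|\le U$ is
\begin{equation}\label{eq:local}
(1+o(1))\,\phi_0\,i^{a-1}\int_\cX(vq(x))^a\int_{-U}^U|u|\,P_{x,u}(\text{error})\,du\,dx .
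\end{equation}
With $\Phi$ the standard normal distribution function, we also have
\begin{equation}\label{eq:ints}
\int_\R|u|\,\Phi(-|u|/\sqrt J)\,du=J/2,\qquad\sum_{i\ge1}\gamma^ii^{a-1}\sim\Gamma(a)T^a .
\end{equation}

\emph{Labels lie in a half-space.} Let $i=\lfloor sT\rfloor$ for fixed $s>0$. The undiscounted regret before $i$ is $O(T^a)=O(b^{-d})$. For an integer $\varrho$, let $N$ count the $j<i$ with $|x_j-x|\le\varrho b$ and $t_j\ne\ones(G\cdot(x_j-x)>0)$. We claim that
\begin{equation}\label{eq:half}
\int_\cX\int_{-U}^Ub^{2\nu}\,\E_{x,u}N\,du\,dx\to0 .
\end{equation}
First consider the $j$ that are errors with $|p(x_j)-c|\ge b^{(1+\nu)/2}$. There are $O(b^{-d-(1+\nu)/2})$ of them in expectation, and each is counted for a set of $x$ of volume $O(b^d)$. The density of $u$ on $[-U,U]$ is of order $b^\nu$. They therefore contribute $O(b^{(\nu-1)/2})$ to \eqref{eq:half}.

For every other counted $j$, either $|p(x_j)-c|<b^{(1+\nu)/2}$, or $p(x_j)-c$ and $G\cdot(x_j-x)$ differ in sign. Under $P_{x,u}$, we have $(p(x+bz)-c)/b-vG\cdot z\to0$ in probability for each $z$. So these $j$ form a vanishing expected fraction of the $O(b^{-2\nu})$ arrivals in the ball. This proves \eqref{eq:half}.

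The integrand in \eqref{eq:half} is bounded. Thus any sequence $T\to\infty$ has a subsequence along which $b^{2\nu}\E_{x,-u}N\to0$ for all $\varrho$ and almost all $(s,x,u)$. Fix such a triple with $u>0$.

\emph{A two-point comparison.} Fix $J'\in(0,J)$, and let $\Lambda_G$ be $\Lambda$ with $H$ replaced by $\{z:G\cdot z>0\}$. By Lemma~\ref{lem:dual}, rotation, and compactness of the sphere, finitely many disjoint open cones $\mathcal C$ cover almost every $G$, each with its own $\varphi\in C_c^\infty$ satisfying $\varphi(0)=1$ and $\Lambda_G(\varphi)<1/J'$ on $\mathcal C$. Fix one cone and put
\[
\psi=2ub^\nu\varphi((\cdot-x)/b),\qquad\tilde\psi=\psi-2ub^\nu k_x .
\]
The law of $f$ under $P_{x,u}$ is that of $f+\psi-\tilde\psi$ under $P_{x,-u}$. Since $\tilde\psi(x)=0$, the Cameron--Martin formula applies to the shift by $\tilde\psi$ in the conditioned field. For bounded $F$ it gives
\[
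\E_{x,u}F(f,\text{history})=\E_{x,-u}\big[\mathcal L\,F(f+\psi,\text{history})\big],\qquad
\log\mathcal L=-Z-\tfrac12\|\tilde\psi\|^2+\sum_{j<i}t_j\ell_j .
\]
Here $\|\cdot\|$ is the Cameron--Martin norm, $Z\sim N(0,\|\tilde\psi\|^2)$ is a function of $f$, and the label log-likelihood ratios are
\[
\ell_j=(y_j-p(x_j))\psi(x_j)-\tfrac12p(x_j)(1-p(x_j))\psi(x_j)^2+O(|\psi(x_j)|^3).
\]

By convergence of Riemann sums,
\[
\|\psi\|^2=4u^2b^{2\nu+2d}\sum_\xi\frac{|\widehat\varphi(b\xi)|^2}{S(\xi)}\to4u^2\int\frac{|\widehat\varphi|^2}{S_0}\dxi,
\]
and $\|\tilde\psi\|^2$ has the same limit. Also $\mathrm{Cov}(Z,G)=\nabla\tilde\psi(x)=O(b^{\nu-1})\to0$.

Replacing $t_j$ by $\ones(G\cdot(x_j-x)>0)$ changes $\log\mathcal L$ by a martingale with second moment $O(b^{2\nu}\E N)$ and a remainder with mean absolute value $O(b^{2\nu}\E N)$. Both vanish. Given $f$, the new sum has i.i.d.\ terms of size $O(b^\nu)$. By Lindeberg's theorem it is asymptotically $N(-V/2,V)$, with $V=4u^2\int_{G\cdot z>0}\varphi^2$. Thus, jointly with $G$, $\log\mathcal L$ converges to a variable that is $N(-2u^2\Lambda_G,4u^2\Lambda_G)$ given $G$. Now
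\begin{multline*}
P_{x,-u}(t_i=1,\ G\in\mathcal C)+P_{x,u}(t_i=0,\ G\in\mathcal C)\\
\ge\E_{x,-u}\big[\min\{1,\mathcal L\}\,\ones(G\in\mathcal C,\ G+\nabla\psi(x)\in\mathcal C)\big]
\to\E\big[2\Phi(-u\sqrt{\Lambda_G})\,\ones(G\in\mathcal C)\big].
\end{multline*}
Summing over cones, the two error probabilities add up to at least $2\Phi(-u/\sqrt{J'})-o(1)$. Insert this in \eqref{eq:local} and apply Fatou's lemma in $(s,x,u)$. Letting $U\to\infty$ and $J'\uparrow J$ and using \eqref{eq:ints} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:ub}: Accuracy of scores}

Put $\chi=d/\nu$. Fix a small $\iota>0$ and a non-integer $\beta\in(1,\nu)$ with $1/\beta\le1/\nu+\iota$ and $\beta>\nu-1$. Consider any policy with $\pi_j(x)\ge\Pi_\omega(\hp_j(x))$ for all $j$ and $x$, where $\omega\in(0,1]$. Constants do not depend on the policy or on $\omega$. Those in exponents $O(\iota)$ depend only on $d$ and $\nu$. From now on $\Delta$ ranges over $1,\frac12,\frac14,\dots$. Let $r_\Delta=\Pi_\omega(c-3\Delta)$, using \eqref{eq:std} for negative arguments too. Then $1/r_\Delta\le1+9\Delta^{2-\zeta}/\omega$.

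For each $\Delta$, each $r\in\{r_\Delta,1\}$, each dyadic cube $Q$ of volume $|Q|$, and each power of two $n$ with $z=nr|Q|\ge1$, define
\[
M=\frac1{n|Q|}\sum_{j=n}^{2n-1}\left[\frac{t_jy_j\ones(x_j\in Q,\ \pi_j\ge r)}{\pi_j\,q(x_j)}-\int_Q\ones(\pi_j(x)\ge r)\,p(x)\,dx\right].
\]
Given $p$, the summands are martingale differences bounded by $C/r$, with conditional variances at most $C|Q|/r$. Freedman's inequality \cite{freedman} bounds the two-sided tail at $y$ of a martingale with increments at most $B$ and total conditional variance at most $V$ by $2\exp(-y^2/(2V+2By/3))$. It gives $\Pr(\sqrt z|M|>u)\le2e^{-u/C}$ for $u\ge1$. By a union bound over all the indices,
\[
\Xi=1+\|p\|_{C^\beta}+\sup\frac{\sqrt z\,|M|}{\log(2z/(|Q|\Delta))}
\]
has exponential tails. Let $L=A(\Xi+\sup_i\E[\Xi\mid\cF_i])$, where $A$ is a large constant. By Doob's inequality, every moment of $L$ is bounded. Constants $C$ that appear in ratios $C/A$ below do not depend on $A$.

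Write $g(x)=|\nabla p(x)|$ and define
\[
h(x,\Delta)=\frac{\min\{\Delta^{1/\beta},\max\{g(x),\sqrt\Delta\}\}}{L},\qquad
n_*(x,\Delta)=\frac{(L/\Delta)^{2+\iota}}{h(x,\Delta)^d},\qquad
\tau(x,\Delta)=\frac{4n_*(x,\Delta)}{r_\Delta}.
\]
Note that $h\ge\Delta/L$ and that $\tau$ is non-increasing in $\Delta$. The set $\{x+w:|w|\le h,\ w\cdot\nabla p(x)\ge g(x)h/2\}$ contains a dyadic cube $Q(x,\Delta)$ of side at least $h/C$. For $A$ large, every $x'$ in this cube satisfies
\begin{equation}\label{eq:cube}
p(x')\ge p(x)+\tfrac14g(x)h-\Delta,\qquad\tau(x',2\Delta)\le\tfrac14\tau(x,\Delta)\quad(\Delta\le\tfrac12).
\end{equation}
To see this when $\beta<2$, note that the first-order Taylor remainder is at most $(C/A)Lh^\beta\le C\Delta/A$, and that $h$ does not depend on $x$. When $\beta>2$, the remainder is at most $(C/A)Lh^2\le(C/A)(g(x)h+\Delta)$, and $|g(x')-g(x)|\le(C/A)\max\{g(x),\sqrt\Delta\}$. In both cases $h(x',2\Delta)^d\ge2^{-\iota}h(x,\Delta)^d$, which gives the bound on $\tau$.

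\begin{lemma}\label{lem:acc}
Almost surely, for all $x$ and $\Delta$, we have $|\hp_i(x)-p(x)|\le\Delta/4$ in each of the following cases.
\begin{enumerate}
\item[(a)] For some $r\in\{r_\Delta,1\}$ and some power of two $n$ with $n_*(x,\Delta)/r\le n\le i/2$, we have $\pi_j(\cdot)\ge r$ on $Q(x,\Delta)$ for $n\le j<2n$.
\item[(b)] $p(x)\ge c-\Delta$ and $i\ge\tau(x,\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Divide each side of $Q(x,\Delta)$ into $2^m>\beta$ equal parts, with $m$ fixed. For each resulting subcube $Q$, the variable $M$ is affine in $p$ with $\cF_i$-measurable coefficients. Under the hypothesis, $M-\E[M\mid\cF_i]$ is the average of $\hp_i-p$ over $Q$. Its absolute value is at most
\[
(L/A)\,z^{-1/2}\log(2z/(|Q|\Delta))\le C\Delta/A,
\]
because $z\ge(L/\Delta)^{2+\iota}/C$ and $1/(|Q|\Delta)\le C(L/\Delta)^{d+1}$.

Also $\|\hp_i-p\|_{C^\beta}\le L/A$. So within distance $h$ of $x$, the function $\hp_i-p$ differs from its Taylor polynomial of degree $\lfloor\beta\rfloor$ by at most $C\Delta/A$. Such a polynomial is determined by its averages over the subcubes. By rescaling and equivalence of norms, its value at $x$ is at most $C\Delta/A\le\Delta/4$ in magnitude.

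(b) Choose a power of two $n\in(\tau/4,\tau/2]$, where $\tau=\tau(x,\Delta)$, and use induction on decreasing $\Delta$. For $\Delta=1$, we have $\pi_j(\cdot)\ge r_1$ everywhere, so (a) applies. For smaller $\Delta$, \eqref{eq:cube} gives $p(x')\ge c-2\Delta$ and $\tau(x',2\Delta)\le n$ on $Q(x,\Delta)$. By induction, $\hp_j(x')\ge c-3\Delta$ there for all $j\ge n$. So (a) applies with $r=r_\Delta$.
\end{proof}

Define the cost of inaccurate scores at scale $\Delta$ by
\[
W(\Delta)=\Delta\sum_{i\ge0}\Pr\big(|p(x_i)-c|\le\Delta,\ |\hp_i-p(x_i)|>\Delta/4\big).
\]

\begin{lemma}\label{lem:W}
$W(\Delta)\le C\Delta^{-O(\iota)}\big(\Delta^{-\chi}+\omega^{-1}\Delta^{(2-\chi)(1-\zeta)+\zeta}\big)$.
\end{lemma}

\begin{proof}
Since $x_i$ is independent of $(p,\cF_i)$, it suffices to fix $x$ and count the times at which its score is inaccurate, on the event $|p(x)-c|\le\Delta$. This event has probability $O(\Delta)$. By Lemma~\ref{lem:acc}(b), the count is at most $\tau(x,\Delta)\le4(L/\Delta)^{3+d}/r_\Delta$. Since $L$ has all moments, this handles both $\Delta$ bounded below and the event $L>\Delta^{-\iota}$. Assume then that $\Delta$ is small and $L\le\Delta^{-\iota}$.

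\emph{Case $g(x)<\Delta^\zeta$.} We have $h^{-d}\le L^d(\Delta^{-d/\beta}+\max\{g,\sqrt\Delta\}^{-d})$, and $(p(x),\nabla p(x))$ has bounded density where $p(x)$ is near $c$. The expectation of $h^{-d}$ over this case is thus at most
\[
C\Delta^{1-O(\iota)}\big(\Delta^{d\zeta-\chi}+\log(1/\Delta)\big)\le C\Delta^{1-\chi+\zeta\chi-O(\iota)} .
\]
The contribution to $W(\Delta)$ is therefore at most
\begin{equation}\label{eq:Wcase}
C\Delta^{-\chi-O(\iota)}\big(1+\Delta^{2-\zeta+\zeta\chi}/\omega\big).
\end{equation}

\emph{Case $g(x)\ge\Delta^\zeta$.} Now $h=\Delta^{1/\beta}/L$ and $g(x)h\ge\Delta^{1-3\zeta+2\iota}$. Let $\Delta'$ be dyadic and within a factor of two of $\Delta^{1-\zeta}$. By \eqref{eq:cube}, every $x'\in Q(x,\Delta)$ has $p(x')\ge c+\Delta'$. Also $h(x',\Delta')=(\Delta')^{1/\beta}/L$, using $g(x')\ge g(x)/2$ when $\beta>2$. By Lemma~\ref{lem:acc}(b), the whole cube is accepted with probability $1$ from time
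\[
\sup_{x'}\tau(x',\Delta')\le C\Delta^{-O(\iota)}(\Delta')^{-2-\chi}\big(1+(\Delta')^{2-\zeta}/\omega\big)
\le C\Delta^{-2-\chi-O(\iota)}\big(1+\Delta^{2-\zeta+\zeta\chi}/\omega\big).
\]
The last expression also bounds $n_*(x,\Delta)$. Lemma~\ref{lem:acc}(a) with $r=1$ shows that the count is at most four times this expression. The contribution is again at most \eqref{eq:Wcase}, which is the claimed bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ub}: A comparison rule}

Fix an admissible $K$. Its support is a compact subset of $H$. So there are finitely many rotations $K_l$ of $K$ such that every $G\ne0$ has
\[
m_l(G):=\min_{z\in\operatorname{supp}K_l}G\cdot z>0
\]
for some $l$. Let $l(G)$ be the first such index. Each $m_l$ increases at a rate bounded below along the axis of its half-space, so
\begin{equation}\label{eq:anti}
\Pr(|m_l(G)|\le s)\le Cs\qquad\text{for all }s>0 .
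\end{equation}
For individual $i$ at $x$ and an index $i_1<i$, define from all outcomes, whether observed or not,
\[
D_l=\frac1{(i-i_1)b^d}\sum_{j=i_1}^{i-1}K_l\Big(\frac{x_j-x}{b}\Big)\frac{y_j-c}{q(x_j)} .
\]

\begin{lemma}\label{lem:kernel}
Let $i\to\infty$ with $i_1=o(i)$. The rule $\ones(D_{l(G)}\ge0)$ has undiscounted regret at $i$ asymptotic to $\frac12\cE(K)\phi_0\,i^{a-1}\int(vq)^a$. If $U_i\to\infty$, each rule $\ones(D_l\ge0)$ has regret $o(i^{a-1})$ on the event $|p(x_i)-c|>U_ib^\nu$.
\end{lemma}

\begin{proof}
Given $f$, the statistic $D_l$ is a sum of i.i.d.\ terms of size $O(b^{2\nu})$, with total variance $O(b^{2\nu})$. Its centered fourth moment is thus $O(b^{4\nu})$. Under $P_{x,u}$, Lindeberg's theorem shows that $(D_l-\E[D_l\mid f])/(vb^\nu)$ is conditionally asymptotically $N(0,\int K^2)$.

For the mean, let $P$ be the Taylor polynomial of $f$ at $x$ of degree $\lfloor\beta\rfloor$. Within distance $O(b)$ of $x$,
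\[
\sigma(f)=\sigma(P)+\sigma'(f(x))(f-P)+O(b^{\beta+1}).
\]
Here and in the next display, implied constants are polynomial in $\|f\|_{C^\beta}$. By admissibility, averaging against $K_l$ reproduces $P(x)$ exactly and $\sigma(P(x))$ up to $O(b^{\beta+1})$. Hence
\[
\E[D_l\mid f]=p(x)-c+\sigma'(f(x))\,b^\nu B+O(b^{\beta+1}),\qquad
B=b^{-\nu}\Big(\int K_l(z)f(x+bz)\,dz-f(x)\Big).
\]
The variable $B$ is centered Gaussian, with variance
\[
b^{-2\nu}\sum_\xi|\widehat K_l(b\xi)-1|^2S(\xi)\to\int|\widehat K-1|^2S_0\dxi .
\]
Its coefficient on each fixed Fourier mode of $f$ tends to zero. So $B\to0$ weakly in $L^2$, and its covariances with $f(x)$ and $G$ vanish in the limit.

Consequently, under $P_{x,u}$, the ratio $D_l/(vb^\nu)$ is asymptotically $N(u,\cE(K))$ and independent of $G$. The error probability of the first rule tends to $\Phi(-|u|/\sqrt{\cE(K)})$. The same estimates give $\E|D_l-(p(x)-c)|^4=O(b^{4\nu})$, both unconditionally and under $P_{x,u}$ uniformly for $|u|b^\nu\le1$. In that range, each rule errs with probability at most $Cu^{-4}$. Errors outside it have total probability $O(b^{4\nu})$. Both claims follow from \eqref{eq:local}, \eqref{eq:ints}, and dominated convergence.
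\end{proof}

\subsection{Proof of Proposition~\ref{prop:ub}: Conclusion}\label{app:end}

Note that $T=\epsilon^{-2-\chi}$ and $T^a=T\epsilon^2=\epsilon^{-\chi}$. Choose $\delta$ small in terms of $d$ and $\nu$, and then $\iota$ small in terms of $\delta$. Let $\Delta_0\asymp\epsilon^{1-\delta}$ be dyadic. Call individual $i$ \emph{borderline} if $|p(x_i)-c|\le\Delta_0$. Since $p(x_i)$ has bounded density, this has probability $O(\Delta_0)$.

Given the data collected by the policy, the \emph{greedy} decision $\ones(\hp_i\ge c)$ has the least regret among all rules based on $(\cF_i,x_i)$. The regret of $\Pi_\omega$ at $i$ equals the greedy regret plus the \emph{exploration cost}
\[
\E\big[(c-\hp_i)_+\,\Pi_\omega(\hp_i)\big].
\]
Where $c-\hp_i\ge|p(x_i)-c|/2$, the integrand is at most $\omega(|p(x_i)-c|/2)^{\zeta-1}$. This part totals $O(\omega T)$. Elsewhere the integrand is at most $\min\{\omega^{1/(2-\zeta)},|p(x_i)-c|\}$, and it is nonzero only if $|\hp_i-p(x_i)|>|p(x_i)-c|/2$. The last inequality also holds whenever the greedy decision has positive regret.

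\emph{Non-borderline individuals.} Their greedy regret and remaining exploration cost total at most $2\sum_{\Delta>\Delta_0}W(\Delta)$. Since $\Delta_0^{-\chi-O(\iota)}=o(T^a)$, Lemma~\ref{lem:W} bounds all the costs counted so far by
\begin{equation}\label{eq:coarse}
C\omega T+o(T^a)+\frac C\omega\sum_{\Delta>\Delta_0}\Delta^{e},\qquad e=(2-\chi)(1-\zeta)+\zeta/2 .
\end{equation}

In case (i), $\chi>2$ and $e\ge2-\chi+\zeta/2$. The first term is $O(T^a\epsilon^\delta)$. The last is $O(\epsilon^{-2-\delta}\max\{1,\epsilon^e\}\log T)$, which is $o(T^a)$ when $\delta<\min\{\chi-2,\zeta/2\}$.

In case (ii), $e\ge\zeta/2$, so \eqref{eq:coarse} is $O(\sqrt T)$.

In case (iii), the first $m=\lceil T^{1/4}\rceil$ individuals cost at most $m$. Let $\Delta_1=m^{-1/(9+3d)}$. The event $L>1/\Delta_1$ has probability smaller than any power of $1/T$. Off this event, $n_*(x,\Delta)\le m^{2/3}$ for $\Delta\ge\Delta_1$. So Lemma~\ref{lem:acc}(a) with $r=1$ applies at these scales for all $x$ and all $i\ge m$. The sum in \eqref{eq:coarse} can then be restricted to $\Delta<\Delta_1$. For small $\delta$, the total is $O(m+\omega T+\Delta_1^{\zeta/2}/\omega)+o(T^a)=o(\sqrt T)$.

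\emph{Borderline individuals.} If $\chi<2$, their remaining cost is $O(T\Delta_0^2)=o(\sqrt T)$ for small $\delta$, and the proof is complete. So let $\chi\ge2$. In all three cases we then have $\epsilon^{2+\delta}\le\omega\le\epsilon^2$. The remaining exploration cost is at most
\[
CT\Delta_0\,\omega^{1/(2-\zeta)}\le CT\epsilon^{2-\delta+\zeta/2}=o(T^a).
\]
Borderline greedy regret before time $i_0=T\epsilon^{3\delta}$ is $O(i_0\Delta_0^2)=o(T^a)$. All regret after time $T\log^2T$ is $o(1)$.

For the times in between, we compare the greedy decision with another rule based on $(\cF_i,x_i)$. Put $i_1=\lceil T\epsilon^{4\delta}\rceil$. Call $l$ \emph{available} if $\hp_j(\cdot)\ge c$ on $x_i+b\operatorname{supp}K_l$ for all $i_1\le j<i$. In that case every outcome used by $D_l$ has been observed. The comparison rule is $\ones(D_l\ge0)$ for the first available $l$, and is greedy if none is available.

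Suppose that individual $i$ at $x$ is borderline, that $L\le\epsilon^{-\iota}$, and that $|m_l(G)|\ge\epsilon^{3\delta}$ for every $l$. In this range of times, $\epsilon/(C\log T)\le b^\nu\le C\epsilon^{1-3\delta/4}$. For small $\delta$, uniformly over bounded $z$,
\[
p(x+bz)-c=b\,\sigma'(f(x))\,G\cdot z+o(b\epsilon^{3\delta}),\qquad g(x+bz)\ge\epsilon^{3\delta}/C .
\]
Thus the minimum of $p-c$ over $x+b\operatorname{supp}K_l$ has the sign of $m_l(G)$, and its magnitude exceeds $\epsilon^{1-\zeta}$.

Take any point $x'$ in one of these sets with $|p(x')-c|\ge\epsilon^{1-\zeta}$, and let $\Delta/2<|p(x')-c|\le\Delta$. Then $h(x',\Delta)\ge\epsilon^{(1-\zeta)/\beta}/L$ and $1/r_\Delta\le C\epsilon^{-3\zeta-\delta}$. Since $\chi\ge2$,
\[
\tau(x',\Delta)\le CT\epsilon^{\zeta(2+\chi)-3\zeta-\delta-O(\iota)}\le T\epsilon^{\zeta/2}\le i_1 .
\]
By Lemma~\ref{lem:acc}(b), $\hp_j(x')-c$ has the sign of $p(x')-c$ for all $j\ge i_1$. Hence $l$ is available exactly when $m_l(G)>0$, and the comparison rule equals $\ones(D_{l(G)}\ge0)$.

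By \eqref{eq:anti}, the independence of $G$ and $f(x)$, and the moments of $L$, borderline individuals violating the suppositions cost $O(T\Delta_0^2\epsilon^{3\delta})=o(T^a)$. On non-borderline individuals, the comparison rule errs only if the greedy rule or some $\ones(D_l\ge0)$ does. The former errors are counted in \eqref{eq:coarse}. The latter cost $o(T^a)$ by Lemma~\ref{lem:kernel}, since $\Delta_0/b^\nu\to\infty$.

The first part of Lemma~\ref{lem:kernel} and \eqref{eq:ints} now bound the regret not yet counted by $(C_*\cE(K)/J+o(1))T^a$. The policy does not depend on $K$, so we may let $\cE(K)\downarrow J$. Together with the three bounds on \eqref{eq:coarse}, this proves (i)--(iii). \qed

\end{document}
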